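# The Ginibre State Minimises the Area-Law Amplitude among $2d$ Homogeneous Slater States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interacting fermions in a rapidly rotating $2d$ trap form the Ginibre state, in which the Rényi entanglement entropy of a large disk of radius $r$ in the bulk grows as $\sqrt2\,\sigma_q r$. We ask whether another uniform state of the same density can be less entangled. We consider all Slater states of spinless fermions in the plane that are invariant under ordinary or magnetic translations, allowing any integer filling and any mixing of Landau levels. We prove that each of them obeys $\liminf_{r\to\infty}S_q(r)/r\ge\sqrt2\,\sigma_q$ for all $0<q\le\infty$. Equality holds only for the Ginibre state, up to a boost and time reversal. In the same class and the same limit, the Ginibre state also minimises the centred cumulant generating function of the number of fermions in the disk, at every real argument. The proof rests on a sharp uncertainty relation for the quantiles of the position of one harmonic oscillator, averaged over a period.

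---

Quantum gas microscopes record the positions of individual fermionic atoms [1,2]. Repeated images give the distribution of the number $N_{\cal D}$ of atoms in a region $\cal D$, called the *Full Counting Statistics* (FCS). Rapidly rotating gases are an attractive setting for such measurements, because rotation acts as a magnetic field and organises the single-particle states into Landau levels [3].

In a pure state, the fluctuations of $N_{\cal D}$ are accompanied by entanglement between $\cal D$ and its exterior. It is measured by the Rényi entropies of the reduced density matrix $\rho_{\cal D}$,
$$S_q=\frac1{1-q}\ln{\rm Tr}\,\rho_{\cal D}^{\,q},\tag{1}$$
where the von Neumann entropy $S_1$ and the min-entropy $S_\infty$ are defined as limits. Free fermions obey Klich's bound $S_1\ge4\ln2\,{\rm Var}(N_{\cal D})$ [4]. For a planar Fermi sea and a disk of radius $r$, both sides grow as $r\ln r$ [5].

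Lacroix-A-Chez-Toine, Majumdar and Schehr [6] computed both observables for fermions in a rapidly rotating harmonic trap. In the ground state the positions are distributed as the eigenvalues of a complex Ginibre matrix, with bulk density $1/\pi$. For a large disk in the bulk, containing $N_r$ fermions, they found
$$S_q(r)\approx\sqrt2\,\sigma_q\,r,\qquad{\rm Var}(N_r)\approx r/\sqrt\pi,\tag{2}$$
with explicit amplitudes, such as $\sqrt2\,\sigma_1=1.806\ldots$ (see also [7]). This area law has been proved for smooth regions and for higher Landau levels [8,9]. The first excited level was found numerically to be more entangled than the lowest one [10], and the number variance in higher levels is known [11]. Certain excited states of the trap share the amplitudes (2) [12]. Coherent superpositions of Landau levels give the Weyl–Heisenberg ensembles [13], which also obey area laws under decay assumptions [14,15].

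These works evaluate or estimate the amplitude in a given state. Is the amplitude in (2) the smallest that a uniform state of this density can have? The sharp inequalities of [16] address a different problem: they keep the Ginibre state and optimise the region. The closest results that vary the state bear on the variance. At unit filling, its minimality follows from the optimality of Gaussians for the concentration of the ambiguity function on a disk [17], and at large $r$ also from [18]. Klich's bound then gives only the amplitude $4\ln2/\sqrt\pi=1.564\ldots$ for $S_1$.

In this Letter we show that, among homogeneous Slater states, the amplitudes (2) are the exact minima for every $q$, and we identify the minimisers. No decay of correlations is assumed.

*Model.* We write points of the plane as complex numbers. A Slater state of spinless fermions is specified by the orthogonal projection $P$ onto its occupied subspace of $L^2(\mathbb C)$. We call it a *homogeneous state* if $P$ has a kernel
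$$K(z,z')=e^{ib\,{\rm Im}(zz'^*)}\,k(z-z'),\qquad k(0)=1/\pi,\tag{3}$$
with $b$ real and $k$ continuous and square integrable. Thus $P$ commutes with the magnetic translations of a uniform field proportional to $b$, which are the ordinary translations if $b=0$. The density $k(0)$ only fixes the unit of length. The Ginibre state has $b=1$ and $k(z)=e^{-|z|^2/2}/\pi$.

Let ${\cal D}_r$ be the disk of radius $r$, and let $\mathbb A_r=P\,1_{{\cal D}_r}P$ be the overlap operator. The observables are the traces [4,6]
$$S_q(r)={\rm Tr}\,h_q(\mathbb A_r),\qquad{\rm Var}(N_r)={\rm Tr}\,v(\mathbb A_r),\qquad\chi_\mu(r)\equiv\ln\big\langle e^{-\mu(N_r-\langle N_r\rangle)}\big\rangle={\rm Tr}\,f_\mu(\mathbb A_r),\tag{4}$$
where
$$h_q(u)=\frac{\ln[u^q+(1-u)^q]}{1-q},\qquad v(u)=u(1-u),\qquad f_\mu(u)=\mu u+\ln[1-(1-e^{-\mu})u].$$
Note that $h_q\ge h_\infty\ge v$. We denote by $\cal C$ the set of continuous concave functions on $[0,1]$ that vanish at both ends. It contains $v$, every $f_\mu$ with $\mu$ real, and $h_q$ for $q\le2$.

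Time reversal changes the sign of $b$, so we take $b\ge0$. For $b>0$, the one-particle space is a tensor product of two oscillators, describing the guiding centre and the cyclotron motion. For $b=1$ their quantum numbers $n_1,n_2$ label the levels $1+(1-\Omega)n_1+(1+\Omega)n_2$ of the trap rotating at frequency $\Omega$. As recalled in Sec. I of the Supplementary Material (SM), Eq. (3) implies
$$P=\mathbb I\otimes\Gamma,\qquad\nu\equiv{\rm rank}\,\Gamma=1/b.\tag{5}$$
Here $\Gamma$ is any finite-rank projection of the cyclotron oscillator, and $\nu$ is the filling. The Ginibre state corresponds to $\Gamma=|0\rangle\langle0|$.

*Main results.* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function.

**(A)** For every homogeneous state and every $0<q\le\infty$,
$$\liminf_{r\to\infty}\frac{S_q(r)}r\ \ge\ \int_{-\infty}^\infty h_q(\Phi(x))\,dx=\sqrt2\,\sigma_q.\tag{6}$$

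**(B)** For every homogeneous state and every $f\in\cal C$,
$$\liminf_{r\to\infty}\frac{{\rm Tr}\,f(\mathbb A_r)}r\ \ge\ \int_{-\infty}^\infty f(\Phi(x))\,dx.\tag{7}$$
In particular, for every real $\mu\neq0$,
$$\liminf_{r\to\infty}\frac{{\rm Var}(N_r)}r\ge\frac1{\sqrt\pi},\qquad\liminf_{r\to\infty}\frac{\chi_\mu(r)}r\ge\int_{-\infty}^\infty f_\mu(\Phi(x))\,dx.\tag{8}$$

**(C)** Any one of the inequalities (6) and (8) is an equality if and only if the state is the Ginibre state, up to time reversal and a boost. A boost multiplies all orbitals by the same plane wave.

The bounds (6)–(8) also hold in the bulk of a finite droplet with fixed $\Gamma$. They extend, per unit length of boundary, to other smooth regions after an average over orientations (SM, Sec. I).

The main tool concerns a single oscillator, with $[a,a^\dagger]=1$ and $\hat n=a^\dagger a$. Its position at time $\theta$ is $X_\theta=ae^{-i\theta}+a^\dagger e^{i\theta}$, which is a standard Gaussian variable in the ground state. Throughout, an overline denotes the average over $\theta\in[0,2\pi]$. For a density matrix $\varrho$, let $F_\theta$ be the distribution function of $X_\theta$, and for $0<u<1$ set
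$$L_\varrho(u)=\overline{\int_{-\infty}^\infty G(u,F_\theta(x))\,dx},\qquad G(u,\lambda)=\min(u,\lambda)-u\lambda.\tag{9}$$

**(D)** Every density matrix satisfies the first inequality below. If $L_\varrho$ is finite, it also satisfies the second, in the sense of distributions on $(0,1)$:
$$L_\varrho(u)\ge L_0(u)\equiv\varphi(\Phi^{-1}(u)),\qquad-L_\varrho''\ge\frac1{L_\varrho}.\tag{10}$$
Both are equalities for coherent states.

When $L_\varrho$ is finite, $-L_\varrho'$ is the time average of the quantile function of $X_\theta$. The first inequality then says that the distribution with these averaged quantiles dominates the standard Gaussian in the convex order. To our knowledge this relation is new. It may be compared with the entropic uncertainty relation [19] and the generalised Wehrl inequality [20], which constrain functions of a probability density. Here the constraint is on every concave function of the cumulative distribution.

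*Uncertainty relation.* We use Hoeffding's covariance identity: for $\eta$ bounded and $Y$ integrable, ${\rm Cov}(\eta,Y)=-\int{\rm Cov}(\eta,1_{Y<x})\,dx$. If $Y$ has a continuous distribution function $F$ and quantile function $Q$, the choice $\eta=1_{Y<Q(u)}$ gives
$$\int G(u,F(x))\,dx=-{\rm Cov}\big(1_{Y<Q(u)},Y\big)=u\langle Y\rangle-\int_0^uQ(u')\,du'.\tag{11}$$

Suppose that $\varrho$ involves finitely many levels and that $\varrho\ge\epsilon|0\rangle\langle0|$ for some $\epsilon>0$. The general case follows by approximation (SM, Sec. II). Write $\varrho=\sum_l|\psi_l\rangle\langle\psi_l|$, and let each $\psi_l(\theta,x)$ evolve under $\hat n=-\partial_x^2+x^2/4-1/2$. Define the density, current and momentum flux by
$$\rho=\sum_l|\psi_l|^2,\qquad j=2\sum_l{\rm Im}(\psi_l^*\partial_x\psi_l),\qquad T=4\sum_l|\partial_x\psi_l|^2-\partial_x^2\rho.$$
These functions are smooth, have Gaussian decay, and $\rho\ge\epsilon\varphi$. The Schrödinger equation gives Madelung's balance laws [21],
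$$\partial_\theta\rho+\partial_xj=0,\qquad\partial_\theta j+\partial_xT=-x\rho.\tag{12}$$
Since $\partial_x\rho+ij=2\sum_l\psi_l^*\partial_x\psi_l$, the Cauchy–Schwarz inequality gives $T-j^2/\rho\ge-\rho\,\partial_x^2\ln\rho$.

We now follow the quantile $Q(\theta,u)$, defined by $F_\theta(Q)=u$. It moves with velocity $\partial_\theta Q=j/\rho$. Let
$$\ell(\theta,u)=-\int_{-\infty}^{Q}x\rho\,dx=-\int_0^uQ\,du',\qquad I(\theta,u)=\rho(\theta,Q).$$
The first law in (12) gives $\partial_\theta\ell=-\int_{-\infty}^Qj\,dx$. The second then gives $\partial_\theta^2\ell=T-j^2/\rho-\ell$, with $T$, $j$ and $\rho$ evaluated at $Q$. Primes will denote derivatives in $u$. Because $\partial_x=I\partial_u$, we have $\partial_x^2\ln\rho=II''$, and so
$$\partial_\theta^2\ell+\ell\ \ge\ -I^2I''.\tag{13}$$
This is a virial inequality for each quantile separately, in the spirit of the bilinear virial identities of [22].

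The mean of $X_\theta$ averages to zero, so (11) shows that $L\equiv L_\varrho=\overline\ell$. Hence $-L''=\overline{1/I}$. By periodicity in $\theta$, the average of (13) is $L\ge-\overline{I^2I''}$. To close these two relations, we introduce the cubic mean $J=(\overline{I^3})^{1/3}$. Differentiation gives
$$J^2J'=\overline{I^2I'},\qquad J^2J''+2JJ'^2=\overline{I^2I''}+2\,\overline{II'^2}.$$
The Cauchy–Schwarz inequality applied to the first identity gives $JJ'^2\le\overline{II'^2}$, so that $J^2J''\ge\overline{I^2I''}$. Jensen's inequality gives $\overline{1/I}\ge1/J$. Therefore
$$J''\ge-\frac L{J^2},\qquad-L''\ge\frac1J,\tag{14}$$
and adding them,
$$(J-L)''\ \ge\ \frac{J-L}{J^2}.\tag{15}$$

We have $L\ge0$, and $J\to0$ at both ends of $(0,1)$. If $J-L$ were positive somewhere, it would have a positive interior maximum, which (15) forbids. Thus $J\le L$, and (14) gives $-L''\ge1/L$.

The function $L_0$ is the Gaussian isoperimetric profile [23]. It vanishes at both ends and satisfies $-L_0''=1/L_0$. At a positive maximum of $L_0-L$ we would have $(L_0-L)''\ge1/L-1/L_0>0$, which is impossible. This proves (10).

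*Entanglement entropy.* For $b=0$, the left sides of (6) and of (7), with $f\ne0$, are infinite (SM, Sec. I). For $b>0$, a large disk looks like a half-plane near each boundary point. The half-plane with normal angle $\theta$ is described by the $\nu\times\nu$ matrix
$$A_\theta(x)=\Gamma\,1_{X_\theta<x}\,\Gamma,$$
acting on the range of $\Gamma$. Going once around the circle therefore amounts to following the cyclotron oscillator through one period.

In Sec. I of the SM we show that, for continuous $f\ge0$ with $f(0)=f(1)=0$,
$$\liminf_{r\to\infty}\frac{{\rm Tr}f(\mathbb A_r)}r\ \ge\ \frac1{\sqrt\nu}\,\overline{\int{\rm Tr}\,f(A_\theta(x))\,dx}\ \equiv\ \int f\,dm.\tag{16}$$
The last identity defines a positive measure $m$ on $(0,1)$. Coefficients of this form appear in the exact asymptotics of [9,15], under additional hypotheses. For the Ginibre state $m$ is $dm_0=du/L_0(u)$, and the right side of (7) is $\int f\,dm_0$.

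Set $V=\int v\,dm$. Every $h_q$ and every non-zero $f\in\cal C$ dominates a positive multiple of $v$, so we may assume $V<\infty$. The kernel $G$ is the Dirichlet Green function of $-\partial_u^2$. Each $f\in\cal C$ is thus $\int G(u,\cdot)\,d\omega_f(u)$, where $\omega_f=-f''$ is a positive measure. Consequently
$$\int f\,dm=\int L\,d\omega_f,\qquad L(u)\equiv\int G(u,\lambda)\,dm(\lambda),\qquad-L''=m.\tag{17}$$
To prove (B) it suffices to show that $L\ge L_0$. For $\nu=1$ this is (10) with $\varrho=\Gamma$.

For general $\nu$ we apply (10) to a centre of mass. Put $\nu$ auxiliary fermions on a line, in the Slater state with projection $\Gamma$, and evolve them for a time $\theta$ under $\sum_i\hat n_i$. Let $\Sigma=x_1+\dots+x_\nu$, and let ${\cal N}_x$ be the number of these fermions to the left of $x$. The overlap matrix of $(-\infty,x)$ is $A_\theta(x)$. Hence ${\cal N}_x$ is distributed as a sum of Bernoulli variables $B_i$ whose means are the eigenvalues $\lambda_i$ of $A_\theta(x)$ [24].

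For almost every $\theta$, the integral $\int{\rm Tr}\,v(A_\theta(x))\,dx$ is finite. Since $A_\theta(x)$ tends to $0$ and to $\mathbb I$ as $x\to\mp\infty$, the $x_i$ are then integrable. Let $\eta$ be the indicator that $\Sigma$ lies below its $u$-quantile. For each fixed $x$, we realise ${\cal N}_x=\sum_iB_i$ on an enlarged probability space. Two indicators of means $u$ and $\lambda_i$ have covariance at most $G(u,\lambda_i)$. Hoeffding's identity, applied to each $x_i$, gives
$$-{\rm Cov}(\eta,\Sigma)=\int{\rm Cov}(\eta,{\cal N}_x)\,dx\ \le\ \int{\rm Tr}\,G(u,A_\theta(x))\,dx.\tag{18}$$

The Hamiltonian $\sum_i\hat n_i$ is invariant under rotations of $\mathbb R^\nu$. So $\Sigma/\sqrt\nu$ is the position at time $\theta$ of a single oscillator, whose initial state is a reduced density matrix $\varrho_{\rm cm}$. Dividing (18) by $\sqrt\nu$, averaging over $\theta$ and using (11), we obtain
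$$L\ \ge\ L_{\varrho_{\rm cm}}\ \ge\ L_0.\tag{19}$$
The factor $\sqrt\nu$ gained from the centre of mass is exactly the one lost in (16) by working at fixed density.

This proves (B), and with it (A) for $q\le2$. For $q>2$ the function $h_q$ is not concave. We treat these orders in Sec. IV of the SM, using the second inequality in (10) when $\nu=1$ and a pointwise lower bound on $m$ when $\nu\ge2$.

*Full Counting Statistics.* The bounds (8) are the cases $f=v$ and $f=f_\mu$ of (B). The variance also settles the cases of equality. In terms of $W(\xi)={\rm Tr}[\Gamma e^{\xi a^\dagger-\xi^*a}]$, one has
$$\sqrt\nu\,V=\frac2{\pi^2}\int|\xi|\,|W(\xi)|^2\,d^2\xi.\tag{20}$$
A rearrangement theorem of De Palma, Trevisan and Giovannetti [18] shows that, at fixed $\nu$, this is smallest for the $\nu$ lowest Landau levels. In Sec. III of the SM we deduce that
$$V\ge\frac7{4\sqrt{2\pi}}>0.69>\frac1{\sqrt\pi}\qquad\text{for }\nu\ge2,\tag{21}$$
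and that for $\nu=1$ the value $V=1/\sqrt\pi$ occurs only for a boosted Ginibre state.

Suppose that (7) is an equality between finite numbers for a strictly concave $f$. Then $\omega_f$ gives positive mass to every interval, and (16), (17) and (19) force $L=L_0$. Hence $V=2\int_0^1L_0\,du=1/\sqrt\pi$, and the state is a boosted Ginibre state. This proves the necessity in (C) for (8) and for $q\le2$. The orders $q>2$ and the sufficiency are covered in Secs. IV and I of the SM.

In conclusion, the bulk amplitudes found in [6] for the rotating trap are the smallest possible for a homogeneous Slater state of spinless fermions at the same density. Mixing Landau levels, or weakening the field and filling more levels, cannot lower the leading term of any Rényi entropy of a large disk.

Our results concern the leading order at large $r$, away from the edge, and they do not cover interacting states. We do not know whether the entropy inequality holds at each finite radius. Nor do we know whether, at fixed $\nu\ge2$, the lowest $\nu$ levels minimise the entropy amplitude, as they do the variance amplitude. Finally, $X_\theta$ is the quadrature measured in homodyne detection, so (10) may also be of use in quantum optics.

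---

# Supplementary Material

## I. From the disk to the half-plane

In this section we treat the case of zero field, derive Eqs. (5) and (16), and check that the Ginibre state attains the bounds.

### (i) Zero field

For $b=0$, the projection $P$ is a convolution. The Fourier transform of $k$ is then the indicator of a set $E$ of finite positive measure. We have
$${\rm Var}(N_r)=\int|k(z)|^2\,\big|{\cal D}_r\setminus({\cal D}_r+z)\big|\,d^2z,$$
and Fatou's lemma gives $\liminf{\rm Var}(N_r)/r\ge2\int|z||k(z)|^2d^2z$.

Suppose that this last integral is finite. By Plancherel's identity and dominated convergence,
$$\delta(p)\equiv|E\,\triangle\,(E+p)|={\rm const}\times\int|e^{ip\cdot z}-1|^2|k(z)|^2d^2z=o(|p|)\qquad(p\to0).$$
The function $\delta$ is subadditive, so $\delta(p)\le n\,\delta(p/n)\to0$ for every $p$. Then $E$ is invariant under all translations, which contradicts $0<|E|<\infty$.

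Hence ${\rm Var}(N_r)/r\to\infty$, in agreement with [5]. The same holds for ${\rm Tr}f(\mathbb A_r)/r$ whenever $f$ dominates a positive multiple of $v$.

### (ii) Non-zero field

For $b>0$ put $\zeta=\sqrt b\,z$. The two oscillators are
$$a_1=\partial_\zeta+\zeta^*/2,\qquad a\equiv a_2=\partial_{\zeta^*}+\zeta/2,\qquad\text{so that}\quad\zeta=a_1^\dagger+a.\tag{S1}$$
A kernel of the form (3) commutes with the magnetic translations
$$(U_\tau\psi)(z)=e^{ib\,{\rm Im}(z\tau^*)}\psi(z-\tau),\qquad U_\tau=e^{\sqrt b\,(\tau^*a_1^\dagger-\tau a_1)}.$$
These act irreducibly on the first oscillator. Thus $P=\mathbb I\otimes\Gamma$ for a projection $\Gamma$.

Let $(g_i)$ be an orthonormal basis of the range of $\Gamma$. By completeness of the coherent states of the first oscillator, any positive operator $M=PMP$ satisfies
$${\rm Tr}\,M=\frac b\pi\int d^2\tau\sum_i\langle0,g_i|U_\tau^\dagger MU_\tau|0,g_i\rangle.\tag{S2}$$
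Moreover $U_\tau^\dagger\mathbb A_rU_\tau=P\,1_{{\cal D}_r-\tau}P$. For $M=\mathbb A_r$, Eq. (S2) gives ${\rm Tr}\,\mathbb A_r=b\nu r^2$. Since the density is $1/\pi$, this trace also equals $r^2$, which proves (5).

Now take $M=f(\mathbb A_r)$, and write $\tau=(r-y)e^{i\theta}$ with $y<r$, so that $d^2\tau=(r-y)\,dy\,d\theta$. At fixed $(y,\theta)$, the indicator of ${\cal D}_r-\tau$ converges almost everywhere to that of the half-plane $H=\{{\rm Re}(ze^{-i\theta})<y\}$. Since $f$ is continuous, $f(P1_{{\cal D}_r-\tau}P)$ converges strongly to $f(P1_HP)$.

By (S1),
$$2\sqrt b\,{\rm Re}(ze^{-i\theta})=Y+X_\theta,\qquad Y=a_1e^{i\theta}+a_1^\dagger e^{-i\theta}.$$
The operator $Y$ commutes with $P$ and $X_\theta$, and it is a standard Gaussian variable in the state $|0\rangle$. Therefore $P1_HP=A_\theta(2\sqrt b\,y-Y)$, and
$$\sum_i\langle0,g_i|f(P1_HP)|0,g_i\rangle=\int\varphi(t)\,{\rm Tr}f\big(A_\theta(2\sqrt b\,y-t)\big)\,dt.$$
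The integral of this expression over $y$ is $(2\sqrt b)^{-1}\int{\rm Tr}f(A_\theta(x))\,dx$. All integrands are non-negative, so Fatou's lemma in (S2) gives
$$\liminf_{r\to\infty}\frac{{\rm Tr}f(\mathbb A_r)}r\ge\frac{\sqrt b}{2\pi}\int_0^{2\pi}d\theta\int{\rm Tr}f(A_\theta(x))\,dx.\tag{S3}$$
This is (16).

### (iii) Finite droplets and other regions

A finite droplet has projection $\Pi_N\otimes\Gamma$, where $\Pi_N$ projects on the first $N$ oscillator levels. For $\Gamma=|0\rangle\langle0|$ this is the ground state studied in [6]. Fix $\Gamma$, and let $r\to\infty$ with $\sqrt{\nu N}-r\to\infty$.

At fixed $(y,\theta)$, the translation $U_\tau$ maps a given coherent state to one of amplitude $r/\sqrt\nu+O(1)$. Its occupation number is Poissonian, and by Chebyshev's inequality it is less than $N$ with probability tending to one. Coherent states span a dense subspace, so $U_\tau^\dagger\Pi_NU_\tau\to\mathbb I$ strongly. The derivation of (S3) therefore applies to the droplet.

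Next, replace ${\cal D}_r$ by $r\cal D$, where $\cal D$ is a bounded region with $C^2$ boundary, in a homogeneous state with $b>0$. In (S2), use the arc length and the normal distance $y$ as coordinates near the boundary. The same argument gives (S3) with $\int_0^{2\pi}d\theta$ replaced by the integral along $\partial\cal D$, where $\theta$ is the angle of the outer normal. After an average over the orientations of $\cal D$, Fatou's lemma gives the lower bound $(|\partial{\cal D}|/2\pi)\int f\,dm$. For $b=0$, the argument of (i) applies to $r\cal D$ as well.

The average over orientations cannot be dropped. An area-preserving linear map keeps the form (3) and turns a disk into an ellipse. On this ellipse, the transformed Ginibre state has the entropy that the Ginibre state has on the disk. The ellipse has the longer perimeter, so the transformed state is less entangled there than the Ginibre state.

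### (iv) The Ginibre state

The eigenvalues of $\mathbb A_r$ are $\lambda_k={\rm Prob}(Z\ge k)$, $k\ge1$, where $Z$ is a Poisson variable of mean $r^2$ [6]. Put $x=(k-r^2)/r$. The central limit theorem gives $\lambda_k\to\Phi(-x)$. For $r\ge1$ we have $\langle e^{\pm(Z-r^2)/r}\rangle\le e$, and so $v(\lambda_k)\le e^{1-|x|}$.

By dominated convergence, ${\rm Tr}f(\mathbb A_r)/r\to\int f(\Phi(x))\,dx$ for every continuous $f$ bounded by a constant times a positive power of $v$. This includes $v$, $f_\mu$ and all the $h_q$. Boosts and time reversal preserve the spectrum of $\mathbb A_r$, which proves the sufficiency in (C).

## II. The uncertainty relation for arbitrary states

In this section we remove the regularity assumptions made in the proof of (10). Since $v(u)v(\lambda)\le G(u,\lambda)\le v(\lambda)$, the function $L_\varrho$ is either infinite on all of $(0,1)$ or finite there. Only the second case needs a proof, and in it $\overline{\int v(F_\theta)\,dx}<\infty$.

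The states $e^{-i\theta\hat n}\varrho\,e^{i\theta\hat n}$ form a compact set in trace norm. Hence there is $x_0>0$ such that $F_\theta(-x_0)\le1/2\le F_\theta(x_0)$ for all $\theta$. It follows that
$$\overline{\langle|X_\theta|\rangle}\le2x_0+2\,\overline{\int v(F_\theta)\,dx}<\infty.$$
For a vector $\psi$, define
$$\|\psi\|_*^2=\overline{\int|x|\,|e^{-i\theta\hat n}\psi|^2\,dx}=\sum_n|\langle n|\psi\rangle|^2\,\big\langle n\big||X_0|\big|n\big\rangle.$$
The second form holds because the average removes the cross terms. One checks it first with $\min(|x|,R)$ in place of $|x|$, and then lets $R\to\infty$. Writing $\varrho=\sum_l|\psi_l\rangle\langle\psi_l|$, we have $\sum_l\|\psi_l\|_*^2<\infty$, and therefore $\sum_l\|\psi_l-\Pi_M\psi_l\|_*^2\to0$ as $M\to\infty$.

Let $\varrho_M=(1-1/M)\,\Pi_M\varrho\,\Pi_M+\epsilon_M|0\rangle\langle0|$, with $\epsilon_M$ fixed by normalisation. Then $\epsilon_M\ge1/M$ and $\epsilon_M\to0$, so the proof in the main text applies to $\varrho_M$. Let $\rho$ and $\rho_M$ be the position densities of the two states at time $\theta$, and let $F_{M,\theta}$ be the distribution function of $\rho_M$. Since $G$ is $1$-Lipschitz in $\lambda$,
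$$|L_\varrho(u)-L_{\varrho_M}(u)|\le\overline{\int|F_\theta-F_{M,\theta}|\,dx}\le\overline{\int|x|\,|\rho-\rho_M|\,dx}.$$
By the Cauchy–Schwarz inequality, the last expression is at most
$$2\sum_l\|\psi_l\|_*\,\|\psi_l-\Pi_M\psi_l\|_*+O(\epsilon_M),$$
which tends to zero.

Thus $L_{\varrho_M}\to L_\varrho$ uniformly, and $L_\varrho\ge L_0>0$. The inequality $-L_{\varrho_M}''\ge1/L_{\varrho_M}$, tested against a non-negative smooth function of compact support in $(0,1)$, also passes to the limit. This completes the proof of (D).

## III. The number variance

In this section we prove Eqs. (20) and (21), and we determine the states with $V=1/\sqrt\pi$.

### (i) Two formulae for $V$

Let $\Gamma_\theta(x,y)$ be the kernel of $e^{-i\theta\hat n}\Gamma e^{i\theta\hat n}$. For any non-negative measurable function $\phi$,
$$\iint\phi(x-y)\,|\Gamma_\theta(x,y)|^2\,dx\,dy=\frac1\pi\int\phi\big(2\,{\rm Re}(\xi e^{-i\theta})\big)\,|W(\xi)|^2\,d^2\xi.\tag{S4}$$
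Indeed, each side integrates $\phi$ against an even measure with Fourier transform ${\rm Tr}[\Gamma e^{itX_\theta}\Gamma e^{-itX_\theta}]$. For the right side this follows from the commutator $[X_\theta,\xi a^\dagger-\xi^*a]=2\,{\rm Re}(\xi e^{-i\theta})$ and Parseval's identity for characteristic functions ([18], Theorem II.7). In particular $\int|W|^2d^2\xi=\pi\nu$.

The trace ${\rm Tr}\,v(A_\theta(x))$ is the integral of $|\Gamma_\theta(y,y')|^2$ over $y<x<y'$. Its integral over $x$ is therefore (S4) with $\phi(x)=|x|/2$. Averaging over $\theta$, with $\overline{|\cos\theta|}=2/\pi$, gives (20).

The density $n_\theta(x)=\Gamma_\theta(x,x)$ of the auxiliary fermions has Fourier transform $t\mapsto W(ite^{i\theta})$. Plancherel's identity, polar coordinates and (20) give a second formula,
$$\overline{\int(\partial_xn_\theta)^2\,dx}=\frac1{2\pi^2}\int|\xi|\,|W(\xi)|^2\,d^2\xi=\frac{\sqrt\nu\,V}4.\tag{S5}$$

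### (ii) The minimum at fixed filling

Let ${\cal E}_t$ be the Gaussian noise channel that multiplies characteristic functions by $e^{-t|\xi|^2/2}$. It is a quantum-limited attenuator followed by a quantum-limited amplifier. Theorems V.3 and V.8 of [18] imply that, for every projection $\Gamma$ of rank $\nu$, the spectrum of ${\cal E}_t(\Gamma)$ is majorised by that of ${\cal E}_t(\Pi_\nu)$. Comparing the sums of the squared eigenvalues, we get
$$\int e^{-t|\xi|^2}|W|^2\,d^2\xi\le\int e^{-t|\xi|^2}|W_\nu|^2\,d^2\xi\qquad(t>0).\tag{S6}$$
Here $W_\nu(\xi)=e^{-|\xi|^2/2}{\rm L}^{(1)}_{\nu-1}(|\xi|^2)$ is the characteristic function of $\Pi_\nu$, and ${\rm L}^{(\alpha)}_n$ is a Laguerre polynomial. We have $\int|W|^2=\int|W_\nu|^2$ and
$$|\xi|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t|\xi|^2})\,t^{-3/2}\,dt.\tag{S7}$$
Hence (20) is smallest for $\Gamma=\Pi_\nu$.

To evaluate the minimum, put $c_j=(1/2)_j/j!$ and $d_j=(3/2)_j/j!$, in Pochhammer's notation. We use the expansion ${\rm L}^{(1)}_n=\sum_{j\le n}c_{n-j}{\rm L}^{(1/2)}_j$. The polynomials ${\rm L}_j^{(1/2)}$ are orthogonal for the weight $s^{1/2}e^{-s}$, with squared norms $\sqrt\pi\,d_j/2$. Therefore
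$$V\ge\frac1{\sqrt{\pi\nu}}\sum_{j=0}^{\nu-1}c_{\nu-1-j}^2\,d_j.\tag{S8}$$

The sequence $d_j/\sqrt{j+1}$ increases, because $d_j/d_{j-1}=1+1/(2j)\ge\sqrt{1+1/j}$. For $\nu\ge2$ this gives $d_{\nu-1}\ge\frac32\sqrt{\nu/2}$ and $d_{\nu-2}\ge\sqrt{\nu-1}\ge\sqrt{\nu/2}$. Keeping the last two terms of (S8), with $c_0=1$ and $c_1=1/2$, we obtain (21).

### (iii) The case of equality

Suppose that $V=1/\sqrt\pi$. By (21) we have $\nu=1$, say $\Gamma=|g\rangle\langle g|$. By (S7) and continuity, (S6) is an equality for every $t$, and both of its sides equal $\pi/(1+t)$. Letting $t\to0$ in the difference quotient gives $\int|\xi|^2|W|^2d^2\xi=\pi$, by monotone convergence.

Now apply (S4) with $\phi(x)=x^2$, at $\theta=0$ and at $\theta=\pi/2$. It shows that ${\rm Var}(X_0)+{\rm Var}(X_{\pi/2})=2$ in the state $g$. This sum equals $2+4\|(a-\alpha)g\|^2$, where $\alpha=\langle g|a|g\rangle$. So $g$ is the coherent state $|\alpha\rangle$.

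By (S1), multiplication by the plane wave $e^{\alpha\zeta^*-\alpha^*\zeta}$ is the operator $e^{\alpha a_1-\alpha^*a_1^\dagger}\otimes e^{\alpha a^\dagger-\alpha^*a}$. It conjugates the Ginibre projection into $\mathbb I\otimes|\alpha\rangle\langle\alpha|=P$. The state is thus a boosted Ginibre state.

## IV. Rényi entropies of all orders

In this section we complete the proofs of (A) and (C). As before, $b>0$ and $V<\infty$.

### (i) Orders $q\le2$

The concavity of $h_q$ in this range is classical [25]. With $e^{2t}=u/(1-u)$, differentiation gives
$$-h_q''(u)=\frac{4q\,v^{q-1}}{[u^q+(1-u)^q]^2}\left[\cosh^2t-\frac{\sinh^2((q-1)t)}{q-1}\right].$$
The bracket is positive for $q<1$. It is also positive for $1<q\le2$, since then $|\sinh((q-1)t)|\le(q-1)|\sinh t|$. Finally $-h_1''=1/v$. Thus $h_q$ is strictly concave, and the argument of the main text applies.

For $2<q\le\infty$ we work with $w=(1-1/q)h_q$, which is minus the logarithm of the $\ell^q$ norm of $(u,1-u)$. It increases with $q$, and so
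$$v+v^2\le-\tfrac12\ln(1-2v)\le w\le h_\infty=-\ln\max(u,1-u).\tag{S9}$$
We must show that $\int w\,dm\ge\int w\,dm_0$, with equality only for a boosted Ginibre state.

### (ii) Orders $q>2$ at filling $\nu=1$

We need two elementary bounds,
$$L_0^2\ge\frac8\pi\,v^2\ge\frac52\,v^2,\qquad h_\infty\le v+\frac32v^2+23\,v^3.\tag{S10}$$
For the first, let $Z_1,Z_2$ be independent standard Gaussian variables. Then
$$4v(\Phi(x))={\rm Prob}\big(\max_i|Z_i|>|x|\big)\le{\rm Prob}(Z_1^2+Z_2^2>x^2)=e^{-x^2/2}.$$
For the second, expand
$$h_\infty=-\ln\frac{1+\sqrt{1-4v}}2=\sum_{k\ge1}\frac1{2k}\binom{2k}kv^k.$$
The ratio $(h_\infty-v-\frac32v^2)/v^3$ increases with $v$, and at $v=1/4$ it equals $64\ln2-22<23$.

Take $f=v+\frac23v^2$, for which $-f''=\frac23+8v$. By (S9) and (S10),
$$0\le\frac{w-f}{L_0^2}\le\frac13+\frac{46}5\,v.$$
Let $\Delta=L-L_0\ge0$. Since $\nu=1$, the second inequality in (10) gives
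$$dm\ge\frac{du}L\ge\Big(\frac1{L_0}-\frac\Delta{L_0^2}\Big)du.$$
We apply (17) to $f$ and this lower bound to $w-f$. Using $v\le1/4$, we find
$$\int w\,dm-\int w\,dm_0\ge\int_0^1\Delta\Big(-f''-\frac{w-f}{L_0^2}\Big)du\ge\int_0^1\Delta\Big(\frac13-\frac65v\Big)du\ge\frac1{30}\int_0^1\Delta\,du.$$
The last expression is non-negative and equals $(V-1/\sqrt\pi)/60$. By Sec. III it vanishes only for a boosted Ginibre state.

### (iii) Orders $q>2$ at filling $\nu\ge2$

By (S5), the density $n_\theta$ lies in the Sobolev space $H^1(\mathbb R)$ for almost every $\theta$. Its integral is $\nu$, and so its maximum $M_\theta$ satisfies
$$M_\theta^{3/2}\le\frac34\int\sqrt{n_\theta}\,|\partial_xn_\theta|\,dx\le\frac34\Big(\nu\int(\partial_xn_\theta)^2dx\Big)^{1/2}.$$
Together with (S5), this gives $\overline{M_\theta^3}\le\frac9{64}\nu^{3/2}V$.

For $x<x'$, the matrix $A_\theta(x')-A_\theta(x)$ is positive and has trace at most $M_\theta(x'-x)$. Each of the $\nu$ ordered eigenvalues of $A_\theta(x)$ therefore rises from $0$ to $1$ with slope at most $M_\theta$. For $f\ge0$ it follows that $\int{\rm Tr}f(A_\theta(x))\,dx\ge\nu M_\theta^{-1}\int_0^1f\,du$. Averaging over $\theta$ with Jensen's inequality, we obtain
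$$dm\ge\beta\,du,\qquad\beta=4\,(9V)^{-1/3}.\tag{S11}$$

By (21) we have $V>0.69$, and hence $\beta<2.2<\sqrt{2\pi}\le1/L_0$. We apply (S11) to $w-v$, and then use $0\le w-v\le h_\infty-v$:
$$\begin{aligned}\int w\,dm-\int w\,dm_0&\ge V-\int v\,dm_0-\int_0^1(w-v)\Big(\frac1{L_0}-\beta\Big)du\\&\ge V+\beta\int_0^1(h_\infty-v)\,du-\int h_\infty\,dm_0.\end{aligned}\tag{S12}$$

It remains to bound these three terms. We have $\int_0^1(h_\infty-v)\,du=\frac56-\ln2>0.14$. The function $V+0.56\,(9V)^{-1/3}$ increases for $V\ge0.69$, and it exceeds $0.99$ at $V=0.69$. So the first two terms in the last line of (S12) add up to more than $0.99$.

For the third term, put $p=1-\Phi(x)\le1/2$ for $x\ge0$, so that $-\ln(1-p)\le p+(4\ln2-2)p^2$. Since $2\int_0^\infty p\,dx=\sqrt{2/\pi}$ and $2\int_0^\infty p(1-p)\,dx=1/\sqrt\pi$,
$$\int h_\infty\,dm_0\le\sqrt{\frac2\pi}+(4\ln2-2)\,\frac{\sqrt2-1}{\sqrt\pi}<0.98.$$
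The right side of (S12) therefore exceeds $0.01$. The inequality (6) is thus strict for all $q>2$ and $\nu\ge2$, which completes the proofs of (A) and (C).
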